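\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\ex}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\Normal}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tv}[1]{\|#1\|_{\rm TV}}

\title{On Hamiltonian Monte Carlo with Random Non-Convex Hamiltonians:\\ Critical Step Size and Hardness of the Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Hamiltonian Monte Carlo with exact flows and a potential that is drawn at random at every step. The gradients are $1$-Lipschitz, their noise is bounded by $1$, and the mean potential on $\Real^d$ is strongly convex, with a fixed modulus, at distances larger than $R$. For $d\ge33$ and $R^2\ge\log d$ we prove that the step size below which the limit distribution is always close to the target is $(1+R^2/d)^{-\Theta(d)}$. At small step sizes above this scale, two potentials suffice to produce a limit that is almost singular to both of their Gibbs distributions. We also prove that approximating the limit is PSPACE-hard. Hence, unless the polynomial hierarchy collapses, the limit is in general not described by a regular, efficiently computable modified potential.
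\end{abstract}

\section{Introduction}\label{sec:intro}

When Hamiltonian Monte Carlo (HMC) is applied to large data sets, the potential energy $V$ is often replaced at each step by an unbiased random estimate $U_\omega$, and the Metropolis--Hastings adjustment is omitted~\cite{CFG,Bet}. The algorithm then has a limit distribution of its own. One would like to know what this limit is, and how small the step size $t$ must be for it to be close to the target $\pi\propto e^{-V}$. Lu and Nowicki~\cite{LN} studied the algorithm for random Gaussian targets. They proved convergence, related the limiting moments to the convex hull of the moments of the targets, and found an explicit formula for the limit in one dimension. In this paper we answer both questions, in the worst case, for a standard class of non-convex potentials.

We keep the exact Hamiltonian flows of~\cite{LN}. We assume that the gradients are $1$-Lipschitz, that their noise is at most $1$, and that $V$ is strongly convex, with a fixed modulus, at distances larger than $R$. Put
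\[
\Phi=d\log\left(1+\frac{R^2}{d}\right).
\]
In Theorem~\ref{thm:main} we show that the bias in total variation is at most $t^2e^{C\Phi}$, up to powers of $d$ and $\log(1/t)$. The main part of the theorem is the converse. For $d\ge33$ and every small $t\ge e^{-c\Phi}$, there are two potentials for which the limit is almost singular to the target, and also to the Gibbs distribution of each of the two. Thus for $d\ge R^2$ the step size may have to be exponentially small in $R^2$. The same construction gives Theorem~\ref{thm:hard}: approximating the limiting probability of a half-space is PSPACE-hard, for step sizes ranging from polynomially to exponentially small. Probabilities under an explicit Gibbs distribution can be approximated with an NP oracle. So, unless the polynomial hierarchy collapses, the explicit description of~\cite{LN} has no general counterpart in the form of a regular, efficiently computable modified potential (Corollary~\ref{cor:noformula}).

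Previous results on non-convex potentials are mostly upper bounds. They are expressed through a spectral gap or an isoperimetric constant~\cite{RRT,GGZ,ZXG,DNR}, or through a coupling rate $e^{-O(R^2)}$ under assumptions like ours~\cite{Cheng,MMS,CM}. Recent work establishes bias of first order in the step size for related stochastic gradient schemes~\cite{PW}, and expresses its coefficient through a Poisson equation~\cite{YZ}. It is known that sampling can require exponentially many \emph{steps}~\cite{HZ}. This says nothing about the step \emph{size}, since it applies equally to exact HMC, which has no bias. We are not aware of an earlier exponential lower bound on the bias constant, or of an upper bound that replaces $R^2$ by $\Phi$ in the exponent. Hardness results are known for convergence times of general Markov chains~\cite{BBM} and for invariant measures of general noisy maps~\cite{BRS}. Our chain is much more restricted, being a coin toss between two reversible samplers with nearly equal potentials.

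The construction borrows several ideas. A potential that is switched on and off is the flashing ratchet of statistical physics, see~\cite{Rei}. Computation by weakly driven diffusion in a labyrinth goes back to Bennett~\cite{Ben}. The embedding of a long path in a small region follows~\cite{HPV,Rub}, and the tour of a configuration tree follows~\cite{LMT}. The upper bound is related to the entrywise perturbation theory of finite chains~\cite{OC} and to the use of higher eigenvalues in Cheeger's inequality~\cite{KLLOT}; see~\cite{RSQ,LLS} for other perturbation bounds.

\medskip
The paper is arranged as follows. In Sec.~\ref{sec:setting} we state Theorem~\ref{thm:main} and prove convergence. In Sec.~\ref{sec:lower} we show in Proposition~\ref{prop:program} that the limit can be prescribed, and deduce the lower bound and Theorem~\ref{thm:hard}. In Sec.~\ref{sec:upper} we prove the upper bound.

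\section{Hamiltonian Monte Carlo with Random Potentials}\label{sec:setting}

We first describe the algorithm and state the main theorem. We then collect estimates for a single step and derive convergence from them.

\subsection{The general case in $\Real^d$}

Let $\varphi$ be the standard Gaussian density and $\varphi_t$ the density of $\Normal(0,t^2I)$. For a potential $U$, let $(Q,P)$ be the state at time $t$ of the motion $\dot q=p$, $\dot p=-\nabla U(q)$ started at $(x,p)$. The HMC kernel $K_U(x,\cdot)$ is the law of $Q$ when $p\sim\varphi$. It is reversible with respect to $e^{-U}$, and it acts on densities by the operator of~\cite{GLN}:
\begin{equation}\label{eq:operator}
(hK_U)(x)=\int h(Q)\varphi(P)\,dp=e^{-U(x)}\int (he^{U})(Q)\,\varphi(p)\,dp .
\end{equation}
If an independent copy of a random potential $U_\omega$ is used at every step, the outputs form a Markov chain with kernel $K=\ex K_{U_\omega}$. We write $V=\ex U_\omega$ and $\pi\propto e^{-V}$.

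Fix $m\in(0,\frac12]$. The letters $c,C,t_0$ denote positive constants that depend at most on $m$; the values of $c$ and $C$ may change from line to line.

\begin{asm}\label{asm:main}
For some $R\ge1$:
\begin{enumerate}
\item every $\nabla U_\omega$ is $1$-Lipschitz, and $|\nabla U_\omega-\nabla V|\le1$;
\item $\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge m|x-y|^2$ whenever $|x-y|\ge R$;
\item $|\nabla V(0)|\le R$ (which can always be arranged by a translation).
\end{enumerate}
\end{asm}

\begin{thm}\label{thm:main}
Let $0<t\le t_0$, $R\ge1$ and $\Phi=d\log(1+R^2/d)$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{asm:main}, the chain converges in total variation, from every initial law, to a unique invariant law $\pi_t$.
\item[(ii)] Under Assumption~\ref{asm:main},
\[
\tv{\pi_t-\pi}\le t^2\,\big(d\log(1/t)\big)^{C}\,e^{C\Phi}.
\]
\item[(iii)] If $d\ge33$ and $t\ge e^{-c\Phi}$, there are two equally likely potentials $U_0,U_1$, depending on $t$ and satisfying Assumption~\ref{asm:main}, and a set $A$ such that
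\[
\pi_t(A)\ge1-2t,
\]
while each of the probability densities proportional to $e^{-V}$, $e^{-U_0}$ and $e^{-U_1}$ gives $A$ mass at most $t$.
\end{enumerate}
\end{thm}

Let $t_*(d,R)$ be the supremum of those $t_1\le t_0$ for which $\tv{\pi_t-\pi}\le\frac12$ holds for all $t\le t_1$ and all random potentials satisfying Assumption~\ref{asm:main}. Since $\Phi\ge\min(R^2,d)\log2$, parts (ii) and (iii) give the following.

\begin{cor}[Critical step size]
If $d\ge33$ and $R^2\ge\log d$, then
\[
(1+R^2/d)^{-Cd}\le t_*(d,R)\le(1+R^2/d)^{-cd}.
\]
\end{cor}

\begin{rem}
These are worst-case statements, and we do not match the constants in the two exponents. The proof of (iii) uses that the flows are exact, so all of the bias comes from the randomness of the Hamiltonian. We make no claim about numerical integrators.
\end{rem}

\subsection{Estimates for one step}

\begin{lem}[One step]\label{lem:step}
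Let $\nabla U$ be $L$-Lipschitz with $L\le1$, let $t\le t_0$, and put $g=\nabla U(x)$.
\begin{enumerate}
\item[(a)] The kernel $K_U$ has a density, at most $t^{-d}$, of the form
\[
K_U(x,y)=\varphi_t(y-x)\exp\Big(-\tfrac12\big(U(y)-U(x)\big)+\kappa_U(x,y)\Big),
\]
where $\kappa_U$ is symmetric almost everywhere and $|\kappa_U(x,y)|\le C(t^2d+t^2|g|^2+|y-x|^2)$.
\item[(b)] $\KL\big(K_U(x,\cdot)\,\|\,\Normal(x,t^2I)\big)\le Ct^2(Ld+|g|^2)$.
\item[(c)] For every $z\in\Real^d$,
\[
|z+Q-x|^2\le|z|^2+2t\,z\cdot p-t^2z\cdot g+2t^2|p|^2+Ct^4(|z|^2+|g|^2).
\]
\end{enumerate}
\end{lem}

\begin{proof}
The trajectory satisfies $q_s=x+sp-\int_0^s(s-s')\nabla U(q_{s'})\,ds'$. By Gronwall's inequality, $|q_s-x|\le2(t|p|+t^2|g|)$ for $s\le t$, the map $p\mapsto Q/t-p$ is $CLt^2$-Lipschitz, and
\begin{equation}\label{eq:flow}
v:=\frac{Q-x}{t}=p-\frac t2g+e_0,\qquad P=p-tg+e_1,\qquad |e_0|+|e_1|\le CL(t^2|p|+t^3|g|).
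\end{equation}
Hence $p\mapsto Q$ is a bi-Lipschitz bijection with Jacobian $t^de^{O(Lt^2d)}$, and
\[
K_U(x,Q)=t^{-d}\varphi(p)\,e^{O(Lt^2d)}.
\]
Conservation of energy and~\eqref{eq:flow} give
\[
\frac{|p|^2}2-\frac{U(Q)-U(x)}2=\frac{|p|^2+|P|^2}4=\frac{|v|^2}2+O(t^2|v|^2+t^2|g|^2).
\]
This proves (a), since the symmetry of $\kappa_U$ is equivalent to reversibility. The divergence in (b) equals $\frac12\ex[|v|^2-|p|^2]+O(Lt^2d)$, and (b) follows from~\eqref{eq:flow} and $\ex[p\cdot g]=0$. For (c), expand $|z+tv|^2$ using~\eqref{eq:flow} and apply Young's inequality to the remainder terms.
\end{proof}

\subsection{Convergence}

\begin{lem}[Limit and tails]\label{lem:tails}
Part (i) of Theorem~\ref{thm:main} holds. Moreover, both $\pi_t$ and $\pi$ give the set $\{|x|>\rho\}$ mass at most $\exp(C(R^2+d)-c\rho^2)$.
\end{lem}

\begin{proof}
Assumption~\ref{asm:main} gives $x\cdot\nabla U_\omega(x)\ge\frac m2|x|^2-CR^2$ and $|\nabla U_\omega(x)|\le|x|+2R$. Let $W(x)=e^{a|x|^2}$ with $a=m/32$. By Lemma~\ref{lem:step}(c) with $z=x$ and a Gaussian integral,
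\[
KW(x)\le W(x)\exp\Big(at^2\big(C(R^2+d)-\tfrac m4|x|^2\big)\Big).
\]
Put $s=at^2(R^2+d)$. Then $KW\le e^{-s}W$ outside a ball of radius $C\sqrt{R^2+d}$, and $KW\le e^{Cs}W$ inside it. Therefore
\[
KW\le e^{-s}W+(1-e^{-s})e^{C(R^2+d)}.
\]
By Lemma~\ref{lem:step}(a), the density of $K$ is bounded below on bounded sets. Harris' theorem~\cite{HM} now gives (i) and $\pi_t(W)\le e^{C(R^2+d)}$. Applied to the deterministic potential $V$, the same argument bounds $\pi(W)$. Markov's inequality completes the proof.
\end{proof}

\section{Prescribing the Limit Distribution}\label{sec:lower}

We begin with a univariate random potential that changes the invariant density by a factor $1+\Theta(t^2)$ across its support, although the target takes equal values on the two sides. We then place many copies along a long channel folded into a ball, and show that their effects multiply. All constants in this section are absolute.

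\subsection{The univariate case: a ratchet}

Fix a smooth function $u$ supported in $(-1,1)$ with $\int(u')^3>0$. We take its $C^2$ norm to be a sufficiently small absolute constant $\epsilon_0$, and we take $u,u'$ to be computable in polynomial time. On the circle $\Real/20\mathbb Z$ consider the two equally likely potentials
\[
0\qquad\text{and}\qquad u(s)+u(10-s).
\]
Both are symmetric about the points $5$ and $-5$.

\begin{lem}[Ratchet]\label{lem:ratchet}
For $t\le t_0$, this chain has an invariant density $h$ with $\frac12\le h\le2$, $h(-5)=1$ and $h(5)=e^\Delta$, where
\[
\Delta=\frac{t^2}{32}\int(u')^3\,ds+O(t^3).
\]
Moreover, $|h(s)-h(\pm5)|\le Ce^{-c/t}$ whenever $|s\mp5|\le2$.
\end{lem}

\begin{proof}
\noindent{\bf Expansion.}
For smooth $U$ and $f$, the function $K_Uf$ is smooth and even in $t$. Applying $p\,\partial_s-U'\partial_p$ four times and averaging over $p$, we get
\begin{align*}
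K_Uf&=f+\tfrac{t^2}2(f''-U'f')+\tfrac{t^4}{24}M_Uf+O(t^6),\\
M_Uf&=3f''''-6U'f'''+(3U'^2-4U'')f''+(U'U''-U''')f'.
\end{align*}
By~\eqref{eq:operator}, the adjoint expansion holds uniformly for a smooth density. With $\varsigma=\Var U_\omega'$ we have $\ex M_{U_\omega}f=M_Vf+3\varsigma f''+\frac12\varsigma'f'$. Also $M_V^*e^{-V}=0$, because $K_V$ preserves $e^{-V}$. Hence $h_1=e^{-V}(1+t^2f_1)$ satisfies $h_1K-h_1=O(t^6)$ provided that
\[
12\,(e^{-V}f_1')'+(3\varsigma e^{-V})''-(\tfrac12\varsigma'e^{-V})'=0 .
\]
This equation is solved by
\begin{equation}\label{eq:f1}
f_1'=\tfrac14\varsigma V'-\tfrac5{24}\varsigma' .
\end{equation}
By symmetry the right side has integral zero over the circle, so $f_1$ is well defined. On $[-5,5]$ we have $V=u/2$ and $\varsigma=u'^2/4$. Thus $f_1(5)-f_1(-5)=\frac1{32}\int(u')^3$.

\noindent{\bf Remainder.}
Choose $T_0$ so that every Gaussian of variance at least $T_0$, reduced modulo $20$, is within $\frac18$ of the uniform law. Let $n=\lceil T_0/t^2\rceil$. By Lemma~\ref{lem:step}(b), convexity and the chain rule, $K^n(s,\cdot)$ has divergence at most $CT_0\epsilon_0$ from such a Gaussian. For small $\epsilon_0$, Pinsker's inequality shows that it is within $\frac14$ of uniform. So $K^n$ contracts total variation by a factor $\frac12$.

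The invariant density $h$ with the same mass as $h_1$ is therefore unique, hence symmetric, and $\|h-h_1\|_1\le2n\|h_1K-h_1\|_1=O(t^4)$. The density of $K$ is at most $C/t$, and $h-h_1=(h-h_1)K+(h_1K-h_1)$. Hence $\|h-h_1\|_\infty=O(t^3)$. After normalizing $h(-5)=1$, this proves the first assertion.

\noindent{\bf Flatness.}
We treat the point $5$; the point $-5$ is the same. Let $h_0=h\mathbf 1_{[1,9]}$ and $e=h_0-h_0*\varphi_t$. A trajectory started in $[2,8]$ with $|p|\le1/t$ is free. So~\eqref{eq:operator} shows that the bounded function $e$ is $O(e^{-c/t^2})$ on $[2,8]$. Write
\[
\frac1{1-e^{-\xi^2/2}}=1+\frac2{\xi^2}+\hat\vartheta(\xi).
\]
The function $\hat\vartheta$ is analytic on the strip $|\operatorname{Im}\xi|\le1$ and is $O((1+|\xi|)^{-2})$ there. Its inverse Fourier transform therefore satisfies $|\vartheta(s)|\le Ce^{-|s|}$. Let $\vartheta_t=t^{-1}\vartheta(\cdot/t)$. Taking Fourier transforms, we see that $F=h_0-e-\vartheta_t*e$ satisfies $F''=-2e/t^2$. By symmetry $F'(5)=0$. Thus $F-F(5)$, $e$ and $\vartheta_t*e$ are all $O(e^{-c/t})$ on $[3,7]$.
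\end{proof}

\begin{rem}
For unit Gaussians with a random mean $M$, formula~\eqref{eq:f1} corresponds to the limiting variance $1+\frac{t^2}4\Var M$. To this order it agrees with the exact value $1+\frac{1-\cos t}{1+\cos t}\Var M$ found in~\cite{LN}.
\end{rem}

\subsection{The multivariate case: a long channel}

The data of the construction are the following:
\begin{itemize}
\item points $a_i\in\Real^k$, $i\in\mathbb Z/N\mathbb Z$, $N\ge3$, with mutual distances at least $1$ and norms at most $\varrho$, where $\varrho\ge1$;
\item integer heights $H_i\ge0$ with increments $\epsilon_i=H_{i+1}-H_i\in\{-1,0,1\}$;
\item a width $r\ge1$.
\end{itemize}
We put $d=2k+1$ and $R=560\,r\varrho$.

\subsubsection*{The curve}

Consider the closed polygon in $\Real^k\times\Real^k\times\Real$ whose $i$-th \emph{link} consists of the four sides
\[
(a_i,a_i,0)\to(a_i,a_{i+1},0)\to(a_i,a_{i+1},1)\to(a_{i+1},a_{i+1},1)\to(a_{i+1},a_{i+1},0).
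\]
Consecutive sides are orthogonal. Any two other sides are at distance at least $1$, because one of the three components is constant on both, with different values. Round each corner by a quarter circle of radius $\frac14$.

A point of an arc is within $\frac14$ of both sides at its corner. Hence two points of the rounded curve at distance less than $\frac12$ lie on a common planar piece, made of one arc and its two neighboring straight parts. It follows that every point at distance less than $\frac14$ from the curve has a unique nearest point on it.

Let $\Gamma$ be this curve dilated by $32r$. Each link has length between $r$ and $R$. Let $D(x)$ be the distance from $x$ to $\Gamma$, and $x^*$ a nearest point. The reach of $\Gamma$ is at least $8r$. By~\cite[Theorem~4.8]{Fed}, on $\{D\le4r\}$ the map $x\mapsto x^*$ is $2$-Lipschitz and $\nabla D^2=2(x-x^*)$. This set lies inside the ball of radius $R/8$.

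The \emph{channel} is $T=\{D<r\}$. Cut it at one cross-section, and use arc length $s$ and coordinates $y$ in a parallel normal frame. Then $D=|y|$, and the Euclidean metric is
\begin{equation}\label{eq:metric}
(1-\mathbf k(s)\cdot y)^2ds^2+|dy|^2,\qquad|\mathbf k(s)\cdot y|\le\tfrac18,
\end{equation}
where $\mathbf k$ is the curvature vector.

\subsubsection*{The potentials}

Let $s_i$ be arc length measured from the midpoint of the first side of link $i$. Define $\psi$ by $\psi(0)=0$ and $\psi'(\lambda)=\min(\lambda,(4-\lambda)_+)$. Let $\chi$ be a fixed smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, with $\chi,\chi'$ computable in polynomial time. For $\omega\in\{0,1\}$, equally likely, put
\begin{equation}\label{eq:potential}
U_\omega(x)=\frac{r^2}8\psi\Big(\frac Dr\Big)+\frac12\Big(|x|-\frac R8\Big)_+^2+\omega\,\chi\Big(\frac Dr\Big)\sum_{i:\,\epsilon_i\neq0}u(\epsilon_is_i).
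\end{equation}
In the channel the first two terms add up to $D^2/16$. The last term consists of ratchets supported in disjoint straight cylinders.

The gradient of the first term is a $\frac18$-Lipschitz function of $x-x^*$, so it is $\frac38$-Lipschitz. The gradient of the last term is $C\epsilon_0$-Lipschitz and bounded by $C\epsilon_0$. The middle term has a $1$-Lipschitz gradient and vanishes near $\{D\le4r\}$. Also $|\nabla V(x)-x|\le R/4$ everywhere. Hence Assumption~\ref{asm:main} holds with $m=\frac12$. Furthermore,
\begin{equation}\label{eq:star}
\langle\nabla U_\omega(x),x-x^*\rangle\ge0\qquad\text{and}\qquad|\nabla U_\omega(x)|\le D(x)+1\qquad\text{for all }x .
\end{equation}
Indeed, only the cutoff can contribute negatively to the inner product. It does so only where $r\le D\le2r$, and there the first term dominates.

\subsubsection*{The limit}

Define a profile $\bar h$ on $\Gamma$ by
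\[
\bar h=e^{\Delta\min(H_i,H_{i+1})}\,h(\epsilon_is_i)\qquad\text{where }|s_i|\le5\text{ and }\epsilon_i\ne0,
\]
and by $\bar h=e^{\Delta H_i}$ on the rest of the stretch between the points $s_{i-1}=0$ and $s_i=0$. By Lemma~\ref{lem:ratchet}, $\bar h$ is continuous. Let $\nu$ be the probability density
\[
\nu(x)\propto\bar h(x^*)\,e^{-D(x)^2/16}\,\mathbf 1_T(x).
\]
The potentials involve only the increments $\epsilon_i$, whereas $\nu$ involves the heights themselves.

\begin{prop}[Prescribed limit]\label{prop:program}
Let
\[
b=d+d\log_+\frac R{\sqrt d}+\log\frac{NR}t+\Delta\max_iH_i .
\]
There is an absolute constant $C_1$ such that, if $r^2\ge C_1b$ and $tR^2\le1/C_1$, then $\tv{\pi_t-\nu}\le e^{-b}\le t$.
\end{prop}

\begin{proof}
The constants $c,C$ below do not depend on $C_1$, which is chosen last. We write $\eta=e^{-cr^2}$.

\noindent{\bf Step 1: $\tv{\nu K-\nu}\le\eta$.}
Let $D(x)<r-1$. On the unit ball about $x$ we compare the system with an exactly invariant model.

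Suppose first that $|s_i|\le4$ at $x$ for some $i$ with $\epsilon_i\ne0$. Then on the ball the potentials are $\omega u(\epsilon_is_i)+|y|^2/16$. They generate the product of the chain of Lemma~\ref{lem:ratchet} and a Gaussian HMC chain, and on the ball $\nu$ equals an invariant density of this product. In all other cases $U_0=U_1=V$ on the ball. There, by the flatness in Lemma~\ref{lem:ratchet}, $\nu$ is a multiple of $e^{-V}$ up to a relative error $Ce^{-c/t}$, and $e^{-V}$ is invariant for $K_V$. In both cases the model density is at most $C\sup\nu$ everywhere.

Apply~\eqref{eq:operator} to the system and to the model. Trajectories with $|p|\le1/(4t)$ stay in the ball. For the others, $|P|\ge|p|/2$ by~\eqref{eq:flow}, so they contribute at most $Ce^{-c/t^2}\sup\nu$; here we use $t^{-2}\ge C_1d$. Hence $|\nu K-\nu|\le Ce^{-c/t}\sup\nu$ on $\{D<r-1\}$. Since $\operatorname{vol}(T)\sup\nu\le e^{Cb+r^2/16}$,
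\[
\tv{\nu K-\nu}=\int(\nu-\nu K)_+\le\nu(D\ge r-1)+e^{Cb+r^2/16-c/t}.
\]
By~\eqref{eq:metric} and the Gaussian tail bound, the first term is at most $e^{Cb-cr^2}$. The claim follows from $1/t\ge C_1r^2$ and $r^2\ge C_1b$.

\noindent{\bf Step 2: mixing in the channel.}
We claim that for every measurable $0\le f\le1$ and every $n\ge1$,
\begin{equation}\label{eq:mixing}
\int\big(K^nf-\nu(f)\big)^2d\nu\le e^{Cb}\Big(\frac1n+n\eta\Big).
\end{equation}
In the coordinates~\eqref{eq:metric}, $\nu$ is within a factor $e^{Cb}$ of a product measure. Its factors are the uniform law on an interval of length at most $NR$ and a Gaussian restricted to a ball. So $\nu$ satisfies a Poincar\'e inequality with constant $e^{Cb}$.

Let $f_j=K^jf$ and $v_j=K(f_j^2)-f_{j+1}^2$. By Step 1, $\nu(v_j)\le\nu(f_j^2)-\nu(f_{j+1}^2)+\eta$. Hence $\nu(v_j)\le1/n+\eta$ for some $j<n$. For $x\in T$ and $|x'-x|\le tr$, Lemma~\ref{lem:step}(a) gives $K(x,x')\ge\frac12\varphi_t(x'-x)$. Therefore
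\[
q(x):=\int\big(f_j(x')-f_{j+1}(x)\big)^2\varphi_t(x'-x)\,dx'\le2v_j(x)+\eta .
\]
By the Cauchy--Schwarz inequality, $\tilde f=f_j*\varphi_t$ satisfies $|\tilde f-f_{j+1}|^2\le q$ and $t^2|\nabla\tilde f|^2\le q$. The Poincar\'e inequality then gives $\Var_\nu f_{j+1}\le e^{Cb}(1/n+\eta)$. By Jensen's inequality and Step 1, each further application of $K$ increases the mean square deviation from the constant $\nu(f_{j+1})$ by at most $\eta$. Also $|\nu(f_{j+1})-\nu(f)|\le\min(1,n\eta)$. This proves~\eqref{eq:mixing}.

\noindent{\bf Step 3: return to the channel.}
Suppose, for a contradiction, that $\tau=\tv{\pi_t-\nu}>e^{-b}$. Consider the probability density $\zeta=(\pi_t-\nu)_+/\tau$. Since $\tau\zeta K\ge(\pi_t-\nu K)_+\ge\tau\zeta-(\nu K-\nu)_+$,
\begin{equation}\label{eq:zeta}
\tv{\zeta K-\zeta}\le e^b\eta .
\end{equation}
We show that
\begin{equation}\label{eq:core}
\zeta(D^2\le d)\ge e^{-Cb}.
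\end{equation}
By Lemma~\ref{lem:tails}, there is a ball $B$ of radius $CR$ with $\zeta(B^c)\le e^{b-R^2}$. Let $G=(1+D^2/d)^{-8d}$. Take $x\in B$ with $D(x)^2>d$, and put $z=x-x^*$. By Lemma~\ref{lem:step}(c) and~\eqref{eq:star},
\[
D(Q)^2\le|Q-x^*|^2\le|z|^2+2t\,z\cdot p+2t^2|p|^2+t^2 .
\]
Let $\alpha=8d/(d+|z|^2)$, so that $\alpha\le4$ and $\alpha|z|^2\ge4d$. Using $\log(1+\lambda)\le\lambda$, we get
\begin{align*}
\frac{KG(x)}{G(x)}&\ge\ex\,e^{-\alpha(2tz\cdot p+2t^2|p|^2+t^2)}
=\frac{e^{-\alpha t^2}}{(1+4\alpha t^2)^{d/2}}\exp\Big(\frac{2\alpha^2t^2|z|^2}{1+4\alpha t^2}\Big)\\
&\ge\exp\big(\alpha^2t^2|z|^2-3\alpha t^2d\big)\ge1+\alpha t^2d .
\end{align*}
Thus $KG-G\ge e^{-Cb}$ at such points, while $KG-G\ge-1$ everywhere. By~\eqref{eq:zeta}, $\zeta(KG-G)\le e^b\eta$. For large $C_1$, this gives~\eqref{eq:core}.

\noindent{\bf Step 4: conclusion.}
Let $f$ be the indicator of $\{\nu>\pi_t\}$. Then $\zeta(f)=0$ and $\nu(f)\ge\tau$. Put $n_0=\lceil e^{\beta^2b}\rceil$, where $\beta$ is a large absolute constant, and let $E=\{K^{n_0}f<\tau/2\}$. If $C_1$ is large in terms of $\beta$, then~\eqref{eq:mixing} gives $\nu(E)\le e^{(C-\beta^2)b}$.

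Let $D(x)^2\le d$ and $n_1=\lceil t^{-2}\rceil$. For the chain $X_j$ started at $x$, Lemma~\ref{lem:step}(c) with $z=X_j-x$, the bound~\eqref{eq:star} and Gronwall's inequality give $\ex|X_j-x|^2\le Cd$ for $j\le n_1$. By Lemma~\ref{lem:step}(b) and the chain rule,
\[
\KL\big(K^{n_1}(x,\cdot)\,\|\,\mu\big)\le Cd,\qquad\text{where }\mu=\Normal(x,n_1t^2I).
\]
The ball of radius $\sqrt{\beta b}$ about $x$ lies in $T$. On it the density of $\nu$ is at least $e^{-C\beta b}$, and that of $\mu$ is at most $1$. Hence, for large $\beta$,
\[
\mu(E)\le e^{-c\beta b}+e^{C\beta b}\nu(E)\le2e^{-c\beta b},
\qquad
K^{n_1}(x,E)\le\frac{Cd+\log2}{\log(1/\mu(E))}\le\frac12 .
\]
So $K^{n_0+n_1}f(x)\ge\tau/4$, and~\eqref{eq:core} gives $\zeta(K^{n_0+n_1}f)\ge e^{-Cb}$. On the other hand, \eqref{eq:zeta} and $\zeta(f)=0$ give $\zeta(K^{n_0+n_1}f)\le(n_0+n_1)e^b\eta$. For large $C_1$ these two bounds contradict each other.
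\end{proof}

\subsection{A limit that avoids all the targets}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $l=\log(1/t)$, which we may assume to be large. Choose
\[
k=\min\big(\lfloor\tfrac{d-1}2\rfloor,\lceil l\rceil\big)\ge16,\qquad N=\lceil t^{-4}\rceil,\qquad\varrho=N^{1/k},\qquad r^2=C_2l .
\]
A maximal $1$-separated subset of the ball of radius $\varrho$ in $\Real^k$ has at least $\varrho^k=N$ points, so the points $a_i$ exist. Let $M=\lceil7l/\Delta\rceil$ and $H_i=(M-|i-M|)_+$ for $0\le i<N$. The construction has dimension $d_1=2k+1$ and radius $R_1=560r\varrho$.

We check the hypotheses of Proposition~\ref{prop:program}. We have $d_1\le Cl$, $d_1\log\varrho\le Cl$ and $d_1\log_+(l/d_1)\le l$. Hence $b\le Cl(1+\log C_2)$, and $r^2\ge C_1b$ for a large absolute $C_2$. With $C_2$ fixed, $R_1^2\le Cle^{8l/k}\le Cl\,t^{-1/2}$. So $tR_1^2\le1/C_1$ for $t\le t_0$.

Next we check that $R_1\le R$ when $l\le c\Phi$. If $k=\lceil l\rceil$, then $R_1^2\le Cl\le R^2$, because $\Phi\le R^2$. Otherwise $l>k\ge d/3$, and
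\[
R_1^2/d\le C(l/d)\,e^{24l/d}\le e^{Cl/d}-1\le R^2/d .
\]

Let $A$ be the part of the channel over the links $0,\dots,2M$. Outside $A$ the profile equals $1$, and it is at least $e^{7l}$ on a stretch of length at least $1$. By~\eqref{eq:metric}, $\nu(A^c)\le CNR_1e^{-7l}\le t$. Thus $\pi_t(A)\ge1-2t$. On $T$, each of $V,U_0,U_1$ differs from $D^2/16$ by at most $\epsilon_0$. So each of their Gibbs distributions gives $A$ mass at most $CMR_1/N\le Cl\,t^{3/2}\le t$.

Finally, add $d-d_1$ coordinates with the standard Gaussian potential. The bound $|\nabla V(x)-x|\le R/4$ persists, so Assumption~\ref{asm:main} holds. All four distributions are multiplied by the same Gaussian factor.
\end{proof}

\subsection{Hardness of the limit}

We say that a potential is \emph{explicit} if it is given by a program that evaluates it and its gradient in time polynomial in the length of the input and in the number of digits required.

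\begin{thm}\label{thm:hard}
For every language $\mathcal L$ in {\rm PSPACE} there are a polynomial $p_{\mathcal L}$ and a polynomial-time algorithm with the following property. Its input is a word $\mathsf w$ and an integer $1/t\ge p_{\mathcal L}(|\mathsf w|)$, written in binary. Its output is a pair of equally likely explicit potentials that satisfy Assumption~\ref{asm:main}, with $d$ and $R$ polynomial in $|\mathsf w|+\log(1/t)$, such that
\[
\pi_t(x_1>0)\ge1-2t\quad\text{if }\mathsf w\in\mathcal L,\qquad\qquad
\pi_t(x_1>0)\le2t\quad\text{if }\mathsf w\notin\mathcal L .
\]
\end{thm}

\begin{proof}
\noindent{\bf A tree.}
Take a deterministic polynomial-space machine for $\mathcal L$, equipped with a step counter. Encode its configurations and two special vertices $\mathsf a,\mathsf r$ as elements of $\mathbb Z/2^n\mathbb Z$, with $n$ polynomial in $|\mathsf w|$. Give every other vertex a parent. The parent is $\mathsf a$ for an accepting configuration. It is $\mathsf r$ for a rejecting configuration, a malformed one, or one whose counter overflows. Otherwise it is the next configuration. Finally, join $\mathsf a$ to $\mathsf r$.

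The result is a tree in which adjacency can be tested in polynomial time. The initial configuration $v_0$ lies on the $\mathsf a$-side of the edge $\mathsf{ar}$ if and only if $\mathsf w\in\mathcal L$.

\noindent{\bf A cycle.}
On pairs of vertices, let $\sigma(v,v')=(v',v+1)$ if $v$ and $v'$ are adjacent, and $\sigma(v,v')=(v,v'+1)$ otherwise. The shift of the second entry has one cycle for each vertex. The map $\sigma$ is this shift composed with one transposition for each edge. Since the graph is a tree, each transposition merges two cycles. Hence $\sigma$ is a single cycle, and $\sigma^{\pm1}$ are computable in polynomial time. Along the cycle, the first entry changes side only after $(\mathsf a,\mathsf r)$ and after $(\mathsf r,\mathsf a)$.

Let $l=\lceil\log_2(1/t)\rceil$ and $M=C_3(n+l)/t^2$, with $C_3$ a large integer. Replace each pair by a block of $10M$ consecutive indices, so that $N=10M\cdot4^n$. Let $a_i\in\{\pm\frac12\}^k$ encode the pair and the position in the block. Include a first coordinate that is positive exactly in the block of $(v_0,v_0)$. Then $k=\Theta(n+l)$, and we take $\varrho=\sqrt k$.

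\noindent{\bf The heights.}
Let $H$ decrease by $2M$ in the block of $(\mathsf a,\mathsf r)$ and increase by $2M$ in the block of $(\mathsf r,\mathsf a)$. Its base level is then $2M$ on the $\mathsf a$-side and $0$ on the $\mathsf r$-side. In the block of $(v_0,v_0)$, let it rise by $4M$ and return. In the block of $(\mathsf r,\mathsf r)$, let it rise by $5M$ and return. Elsewhere let it be constant.

The increments are computable in polynomial time. The peak in the block of $(\mathsf r,\mathsf r)$ has height $5M$. The peak in the block of $(v_0,v_0)$ has height $6M$ if $\mathsf w\in\mathcal L$, and $4M$ otherwise.

\noindent{\bf The limit.}
Take $r=C_4k$. Then $R=O(k^{3/2})$ and $b=O(k\log(C_4k))$. Proposition~\ref{prop:program} applies if $C_4$ is large and $1/t\ge Cn^4$. Over the interior of the block of $(v_0,v_0)$ the channel has $x_1>15r$. Away from this block and its neighboring links it has $x_1<-15r$. In both cases, therefore, the part of the channel where $x_1$ has the wrong sign lies at least $M$ below the highest peak. Its $\nu$-mass is at most $CNRe^{-\Delta M}$, which is at most $t$ for large $C_3$.

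\noindent{\bf Explicitness.}
Suppose that $D(x)\le5r$. Then one of the first two components of $x/(32r)$ is at distance less than $\frac12$ from a point $a_i$ belonging to the nearest link. So we round both components, test whether they are valid codes, and use $\sigma^{\pm1}$ to list a bounded number of candidate segments and arcs. From these and their increments, \eqref{eq:potential} and its gradient are evaluated directly. If no candidate is within $4r$, the first term of~\eqref{eq:potential} is constant and the last one vanishes.
\end{proof}

\begin{cor}[No explicit modified potential]\label{cor:noformula}
Suppose that one polynomial-time algorithm evaluates, for every instance in Theorem~\ref{thm:hard}, a function $\tilde V$ on $[-R,R]^d$ with two properties:
\begin{itemize}
\item $|\tilde V|$ and the logarithm of its Lipschitz constant are polynomially bounded;
\item the probability density proportional to $e^{-\tilde V}$ on this cube is within $\frac14$ of $\pi_t$ in total variation.
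\end{itemize}
Then ${\rm PSPACE}={\rm BPP}^{\rm NP}$, and the polynomial hierarchy collapses.
\end{cor}

\begin{proof}
For $t\le\frac1{40}$, the density proportional to $e^{-\tilde V}$ gives $\{x_1>0\}$ mass at least $0.7$ if $\mathsf w\in\mathcal L$, and at most $0.3$ otherwise. Up to a small relative error, this mass is a ratio of two Riemann sums. Each has exponentially many nonnegative terms, computable in polynomial time with polynomially many bits. Such sums can be approximated within a factor $1.01$ in randomized polynomial time with an NP oracle~\cite{Sto}.
\end{proof}

\section{Bias for Small Step Sizes}\label{sec:upper}

It remains to prove Theorem~\ref{thm:main}(ii). The kernel $K$ satisfies detailed balance for $\pi$ up to a relative error of order $t^3$. The spectral gap can be as small as $e^{-cR^2}$, so we need a perturbation bound in which it enters only through its logarithm.

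\subsection{Level sets of the invariant density}

Let $\cE$ be a nonnegative quadratic form on bounded functions that vanishes on constants. Its $j$-th \emph{min--max value} is the infimum of $\max\cE/\Var_\pi$ over $j$-dimensional spaces of functions modulo constants.

\begin{lem}[Approximate detailed balance]\label{lem:levels}
Let $J=\pi(dx)K(x,dy)$, and let $e^w\pi$ be an invariant probability measure of $K$. Suppose that $J_0\le J\le(1+\delta)J_0+J_1$, where $J_0$ is a symmetric measure and $J_1$ has mass at most $\eta$. Suppose that $\cE$ has min--max values $\gamma_j>0$, and that
\[
\cE(f)\le\tfrac12\iint(f(y)-f(x))^2dJ_0+\eta\qquad\text{whenever }0\le f\le1 .
\]
Let $0<\gamma\le1$, $\theta=5\delta/\sqrt\gamma\in(0,1]$, $S=\sum_j\log_+(\gamma/\gamma_j)$ and $z\ge20\eta/(\theta\gamma_1)$. If $\pi(w\le s)\ge z$ and $\pi(w\ge s')\ge z$, then
\[
s'-s\le\theta\big(1+3S+6\log(1/z)\big).
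\]
\end{lem}

\begin{proof}
\noindent{\bf Energy of a ramp.}
Fix a level $a$, and let $\Omega=\{(x,y):w(x)\le a<w(y)\}$. The stationary flows up and down across this level are equal. Hence $\iint_\Omega e^{w(y)}dJ_0\le\iint_\Omega e^{w(x)}dJ$. Subtracting $\iint_\Omega e^{w(x)}dJ_0$ and dividing by $e^a$, we get
\begin{equation}\label{eq:flux}
\iint_\Omega\big(1-e^{w(x)-w(y)}-\delta\big)\,dJ_0\le\eta .
\end{equation}
Let $n=\lfloor(s'-s)/\theta\rfloor$, which we may assume to be positive, and let $\bar w=(w-s)/\theta$. For $1\le i\le n$ put
\[
f_i=\min\big(1,(\bar w-i+1)_+\big),\qquad M_i=\pi(i-2<\bar w<i).
\]
Write $\partial f=f(y)-f(x)$. Averaging~\eqref{eq:flux} over $a\in[s+(i-1)\theta,s+i\theta)$ gives
\[
\iint_{\partial w>0}(1-e^{-\partial w}-\delta)\,\partial f_i\,dJ_0\le\eta .
\]
If $\partial w\ge\theta$, the integrand is at least $\frac\theta4(\partial f_i)^2$. If $0<\partial w<\theta$, it is at least
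\[
\tfrac\theta2(\partial f_i)^2-\delta\,\partial f_i\ge\tfrac\theta4(\partial f_i)^2-\delta^2/\theta,
\]
and in this case $\partial f_i=0$ unless $i-2<\bar w(x)<i$. Therefore $\cE(f_i)\le\frac4{25}\gamma M_i+5\eta/\theta$. On the other hand, $\cE(f_i)\ge\gamma_1\Var_\pi f_i\ge\gamma_1z/2\ge10\eta/\theta$. Together these give
\begin{equation}\label{eq:ramp}
0<\cE(f_i)\le\tfrac8{25}\gamma M_i\le\gamma M_i/e .
\end{equation}

\noindent{\bf Counting the ramps.}
Split $\{1,\dots,n\}$ into residue classes modulo $3$. For a class $i_1<\dots<i_k$, let $\mathbf C$ and $\mathbf E$ be the matrices of $\Var_\pi$ and $\cE$ on $f_{i_1},\dots,f_{i_k}$. By the min--max principle,
\[
\gamma^k\det\mathbf C/\det\mathbf E\le\prod_{j\le k}\gamma/\gamma_j\le e^S .
\]
Now $\det\mathbf C$ is the Gram determinant of $1,f_{i_1},\dots,f_{i_k}$ in $L^2(\pi)$. It does not increase if we restrict $\pi$ to the $k+1$ sets
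\[
\{\bar w\le i_1-1\},\qquad\{i_j\le\bar w\le i_j+2\}\quad(j<k),\qquad\{\bar w\ge i_k\}.
\]
On each of these sets all the functions are constant, and their values form a unitriangular matrix. The restricted determinant is thus the product of the masses of the sets. Hence $\det\mathbf C\ge z^2\prod_{j<k}M_{i_j+2}$.

Over the three classes, the product of the determinants $\det\mathbf C$ is at least $z^6\prod_{i\le n}M_i$. By Hadamard's inequality and~\eqref{eq:ramp}, the product of the determinants $\det\mathbf E$ is at most $(\gamma/e)^n\prod_{i\le n}M_i$. Hence $e^nz^6\le e^{3S}$, which proves the lemma.
\end{proof}

\subsection{The slow modes of the target}

Let $\lambda_1\le\lambda_2\le\dots$ be the min--max values of $\int|\nabla f|^2d\pi$ on bounded Lipschitz functions.

\begin{lem}[Slow modes]\label{lem:modes}
Under Assumption~\ref{asm:main}, $\lambda_1\ge e^{-CR^2}$. Moreover, there is $\lambda\in[e^{-C\Phi},1]$ with $\sum_j\log_+(\lambda/\lambda_j)\le e^{C\Phi}$.
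\end{lem}

\begin{proof}
By~\cite{Ebe}, the Langevin diffusion of $V$ converges at rate at least $e^{-CR^2}$ in the $L^1$ Wasserstein distance, in every dimension. By reversibility, this rate is a lower bound for $\lambda_1$. If $R^2\le d$, we take $\lambda=e^{-CR^2}$, and the sum vanishes.

Let $R^2>d$. The function $W$ from Lemma~\ref{lem:tails} satisfies $\mathcal AW/W\le CR^2-c|x|^2$, where $\mathcal A$ is the generator of the diffusion. Integration by parts gives $\int(-\mathcal AW/W)f^2d\pi\le\int|\nabla f|^2d\pi$, as in~\cite{BBCG}. So, for a ball $B$ of radius $CR$,
\[
\int f^2d\pi\le\int|\nabla f|^2d\pi+C\int_Bf^2d\pi .
\]
Using the Voronoi cells of a net, divide $B$ into $N\le(CR/\sqrt d)^d$ convex cells of diameter at most $\sqrt d$. On a cell containing $x_0$, the function $V+|x-x_0|^2$ is $1$-strongly convex and differs from $V$ by a quantity in $[0,d]$. Hence $\pi$ restricted to the cell has Poincar\'e constant at most $e^d$.

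It follows that $\int f^2d\pi\le Ce^d\int|\nabla f|^2d\pi$ whenever $f$ has mean zero on every cell. These are $N$ linear conditions, so $\lambda_N\ge\lambda:=ce^{-d}$. The sum is then at most $CNR^2\le e^{C\Phi}$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $b=R^2+d\log(1/t)$, $z_0=e^{-C_5b}$ and $\rho^2=C_6b$, where $C_5$ and then $C_6$ are chosen large. Since $e^\Phi\ge1+R^2$, the assertion is trivial unless $t\rho^2\le c$, which we now assume.

\noindent{\bf Detailed balance.}
Let $\mathcal G=\{|x|\le\rho,\ |y-x|\le t\rho\}$. By Lemma~\ref{lem:tails} and~\eqref{eq:flow}, both $J$ and $\pi(x)\varphi_t(y-x)$ give $\mathcal G^c$ mass at most $\eta=e^{-c\rho^2}$. Put $\xi_\omega=(U_\omega-V)(y)-(U_\omega-V)(x)$ and $\kappa_\omega=\kappa_{U_\omega}(x,y)$. Then $\ex\xi_\omega=0$. On $\mathcal G$ we have $|\xi_\omega|\le t\rho$ and $|\kappa_\omega|\le Ct^2\rho^2$. By the symmetry of $\kappa_\omega$,
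\[
\frac{\pi(x)K(x,y)}{\pi(y)K(y,x)}
=1-\frac{2\,\ex[e^{\kappa_\omega}\sinh(\xi_\omega/2)]}{\ex[e^{\kappa_\omega+\xi_\omega/2}]}
=1+O(t^3\rho^3)\qquad\text{on }\mathcal G .
\]
Let $J_0$ be the minimum of $J$ and its transpose, and let $J_1$ be the restriction of $J$ to $\mathcal G^c$. By Lemma~\ref{lem:step}(a), the density of $J_0$ on $\mathcal G$ is at least $\frac14\pi(x)\varphi_t(y-x)$. So we can apply Lemma~\ref{lem:levels} with $w=\log(d\pi_t/d\pi)$, $\delta=Ct^3\rho^3$ and
\[
\cE(f)=\tfrac18\iint(f(y)-f(x))^2\,\pi(x)\varphi_t(y-x)\,dx\,dy .
\]

\noindent{\bf Spectrum.}
For $\tilde f=f*\varphi_t$, both $\int(\tilde f-f)^2d\pi$ and $t^2\int|\nabla\tilde f|^2d\pi$ are at most $8\cE(f)$. If $\cE(f)\le\frac1{32}\Var_\pi f$, it follows that $\Var_\pi\tilde f\ge\frac14\Var_\pi f$. Hence $\gamma_j\ge\frac1{32}\min(1,t^2\lambda_j)$. Take $\gamma=t^2\lambda/32$, with $\lambda$ from Lemma~\ref{lem:modes}. Then
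\[
\varepsilon:=\theta(1+S)\le Ct^2\rho^3e^{C\Phi},
\]
and we may assume that $\varepsilon$ is small. For large $C_6$ we also have $z_0\ge20\eta/(\theta\gamma_1)$.

\noindent{\bf Integration.}
Let $w_z$ be the $z$-quantile of $w$ under $\pi$. Lemma~\ref{lem:levels} gives
\[
w_{1-z}-w_z\le3\varepsilon+6\varepsilon\log(1/z)\qquad\text{for }z_0\le z\le\tfrac12 .
\]
Let $E=\{w\le w_{1-z_0}\}$. Integrating over the quantiles, we obtain
\[
\int_E|e^{w-w_{1/2}}-1|\,d\pi\le C\varepsilon+z_0 .
\]
So the conditional laws of $\pi_t$ and $\pi$ on $E$ are within $C(\varepsilon+z_0)$ of each other, and $\pi(E^c)\le z_0$.

It remains to bound $\pi_t(E^c)$. By Lemma~\ref{lem:tails}, a ball of radius $C\sqrt b$ has mass at least $1-t^2$ under both $\pi_t$ and $\pi$. Its volume is at most $e^{Cb}$, and $V$ oscillates on it by at most $Cb$. So the density of $\pi$ there is at least $e^{-Cb}$, while that of $\pi_t$ is at most $t^{-d}\le e^b$. Thus $\pi_t(E^c)\le t^2+e^{Cb}z_0\le2t^2$ for large $C_5$. Altogether $\tv{\pi_t-\pi}\le C(\varepsilon+t^2)$, which completes the proof of Theorem~\ref{thm:main}.
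\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BBCG} D. Bakry, F. Barthe, P. Cattiaux, A. Guillin. A simple proof of the Poincar\'e inequality for a large class of probability measures. \emph{Electron. Commun. Probab.} 13 (2008).
\bibitem{Ben} C. H. Bennett. The thermodynamics of computation: a review. \emph{Int. J. Theor. Phys.} 21 (1982).
\bibitem{Bet} M. Betancourt. The fundamental incompatibility of scalable Hamiltonian Monte Carlo and naive data subsampling. \emph{ICML} (2015).
\bibitem{BBM} N. Bhatnagar, A. Bogdanov, E. Mossel. The computational complexity of estimating MCMC convergence time. \emph{RANDOM} (2011).
\bibitem{BRS} M. Braverman, C. Rojas, J. Schneider. Tight space-noise tradeoffs in computing the ergodic measure. \emph{Sb. Math.} 208 (2017).
\bibitem{CM} M. Chak, P. Monmarch\'e. Reflection coupling for unadjusted generalized Hamiltonian Monte Carlo in the nonconvex stochastic gradient case. arXiv:2310.18774.
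\bibitem{CFG} T. Chen, E. Fox, C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. \emph{ICML} (2014).
\bibitem{Cheng} X. Cheng, N. Chatterji, Y. Abbasi-Yadkori, P. Bartlett, M. Jordan. Sharp convergence rates for Langevin dynamics in the nonconvex setting. arXiv:1805.01648.
\bibitem{DNR} A. Das, D. Nagaraj, A. Raj. Utilising the CLT structure in stochastic gradient based sampling. \emph{COLT} (2023), arXiv:2206.03792.
\bibitem{Ebe} A. Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Relat. Fields} 166 (2016).
\bibitem{Fed} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93 (1959).
\bibitem{GGZ} X. Gao, M. G\"urb\"uzbalaban, L. Zhu. Global convergence of stochastic gradient Hamiltonian Monte Carlo for nonconvex stochastic optimization. \emph{Oper. Res.} 70 (2022).
\bibitem{GLN} S. Ghosh, Y. Lu, T. Nowicki. On $L^2$ convergence of the Hamiltonian Monte Carlo. \emph{Appl. Math. Lett.} 127 (2022), 107811.
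\bibitem{HM} M. Hairer, J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. \emph{Progr. Probab.} 63 (2011).
\bibitem{HZ} Y. He, C. Zhang. On the query complexity of sampling from non-log-concave distributions. \emph{COLT} (2025).
\bibitem{HPV} M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity} 5 (1989).
\bibitem{KLLOT} T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, L. Trevisan. Improved Cheeger's inequality. \emph{STOC} (2013).
\bibitem{LMT} K.-J. Lange, P. McKenzie, A. Tapp. Reversible space equals deterministic space. \emph{J. Comput. Syst. Sci.} 60 (2000).
\bibitem{LLS} N. Lin, Y. Liu, A. Smith. Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246.
\bibitem{LN} Y. Lu, T. Nowicki. On Hamiltonian Monte Carlo for Gaussian random variables with random Hamiltonians. arXiv:2602.24256.
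\bibitem{MMS} M. Majka, A. Mijatovi\'c, {\L}. Szpruch. Nonasymptotic bounds for sampling algorithms without log-concavity. \emph{Ann. Appl. Probab.} 30 (2020).
\bibitem{OC} C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.} 65 (1993).
\bibitem{PW} D. Paulin, P. Whalley. Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632.
\bibitem{RRT} M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics. \emph{COLT} (2017).
\bibitem{Rei} P. Reimann. Brownian motors: noisy transport far from equilibrium. \emph{Phys. Rep.} 361 (2002).
\bibitem{Rub} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. \emph{FOCS} (2016).
\bibitem{RSQ} D. Rudolf, A. Smith, M. Quiroz. Perturbations of Markov chains. arXiv:2404.10251.
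\bibitem{Sto} L. Stockmeyer. The complexity of approximate counting. \emph{STOC} (1983).
\bibitem{YZ} X. Ye, Z. Zhang. Semigroup Hessian estimates for underdamped Langevin dynamics. arXiv:2611.26930.
\bibitem{ZXG} D. Zou, P. Xu, Q. Gu. Faster convergence of stochastic gradient Langevin dynamics for non-log-concave sampling. \emph{UAI} (2021).
\end{thebibliography}

\end{document}
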